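# Locking and aperiodicity of D-optimal designs for periodic trends in Ornstein–Uhlenbeck noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression with a periodic trend and complex Ornstein–Uhlenbeck (OU) errors goes back to Kolmogorov's model of the Chandler wobble. For a constant trend the D-optimal designs are known to be equidistant.

This paper treats trigonometric trends observed over many periods with mean lag $\rho$, the covariance parameters being known. Under two nondegeneracy conditions we prove a dichotomy for all sufficiently small $\rho$. If the regression space is spanned by pure harmonics, the asymptotically D-optimal designs are equidistant. Otherwise they never are: the optimal information has a corner at every rational $\rho$, no periodic design is optimal at an irrational $\rho$, and for Baire generic $\rho$ the optimal design is singular continuous. For a real OU process with damping $\lambda$ and one nonconstant regressor satisfying $\lambda^2f>f''$, these three properties hold on the whole range $\rho>0$. Without a time limit, every sufficiently small non-harmonic perturbation of bounded degree of Kolmogorov's trend turns the optimal mean lag, as a function of the frequency away from resonance, into a devil's staircase.

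## 1 Introduction

Periodic signals in correlated noise are usually recorded at discrete times over many periods, and the choice of these times determines how well the signal can be estimated. Two classical theories address this choice. For uncorrelated errors a D-optimal design is characterized by the equivalence theorem of Kiefer and Wolfowitz (1960), and it can be chosen with a number of support points bounded in terms of the number of parameters. For correlated errors and increasingly dense observations of a fixed interval, asymptotically optimal designs are quantiles of an explicit density (Sacks and Ylvisaker, 1966, 1968). Neither theory covers the case where the period, the correlation length and the mean lag stay fixed while the record grows.

In the present paper we study this case for real and complex Ornstein–Uhlenbeck (OU) errors. The motivating example is Kolmogorov's model of the Chandler wobble,
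$$Z(t)=m\,e^{2\pi it}+Y(t),\tag{1.1}$$
where $Y$ is a complex OU process (Arató et al., 1962). Baran, Szák-Kocsis and Stehlík (2017) computed the Fisher information matrix (FIM) for an arbitrary trend function. They proved that for a constant trend and nonzero frequency the D-optimal design exists and is equidistant. This also covers (1.1) away from resonance, by a shift of the frequency.

We show that equidistance depends on the trend being built from pure harmonics. For the other trigonometric models, under conditions (A) and (B) below and at small mean lags, the optimal design depends on the arithmetic of the mean lag (Theorem 3.3). Rational values give periodic designs and corners of the optimal information. Irrational values give a unique design measure without atoms, which is analytic for Diophantine values and singular for generic ones. For a class of real one-parameter models we treat all mean lags (Theorem 3.4), and the two classical theories appear as the two limits. Theorem 3.5 concerns the unrestricted design space of Baran et al. (2017).

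Earlier exact results for OU processes include Kiseľák and Stehlík (2008), Zagoraiou and Baldi Antognini (2009) and, for prediction, Sikolya and Baran (2018). Bickel and Herzberg (1979) and Dette et al. (2013) study designs for ordinary least squares, and the latter prove optimality of the uniform design for a class of trigonometric models. Dette et al. (2016) approximate the continuous best linear estimator on a fixed interval. Pázman et al. (2022) give an equivalence theorem for a convex upper bound on a finite design space. Observation schedules given by mechanical words occur in a different problem, discrete-time filtering with costly observations (Dance and Silander, 2017).

Our starting point is that the design problem is a ground state problem of Frenkel–Kontorova type. The ordering of ground states is due to Aubry and Le Daeron (1983) and Mather (1982), and the use of measures follows Mañé (1996). Mather (1990) and Bangert (1994) showed that a corner at a rational is absent only if periodic minimizers fill a circle. We reprove the versions we need, since our twist condition may hold only on a strip and our energy varies with $\rho$. Such circles are known to be exceptional among analytic twist maps (Fierobe and Sorrentino, 2024), but this does not decide the question for a given model. The main step here is to exclude them for the given model, using the transcendence method of Ax (1971).

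## 2 Complex Ornstein–Uhlenbeck process with a periodic trend

Consider
$$Z(t)=m^\top f(t)+Y(t),\qquad f(t)=\sum_{|k|\le N}b_ke^{2\pi ikt},\qquad t\ge0,\tag{2.1}$$
where $m\in\mathbb C^p$ is unknown, $b_k\in\mathbb C^p$, and the components of $f$ are linearly independent. The error is the stationary solution of
$$dY(t)=-(\lambda-i\omega)Y(t)\,dt+\sqrt{2\lambda}\,d\mathcal W(t),$$
where $\lambda>0$ and $\omega\in\mathbb R$ are known, and the real and imaginary parts of $\mathcal W$ are independent standard Brownian motions.

Put $F(t):=e^{-i\omega t}f(t)$ and, for $s<t$,
$$H(s,t):=\frac{\big(F(t)-e^{-\lambda(t-s)}F(s)\big)\big(F(t)-e^{-\lambda(t-s)}F(s)\big)^*}{1-e^{-2\lambda(t-s)}}.$$
This function extends analytically across the diagonal, with $H(s,s)=0$. It is bounded on $\{s\le t\}$ together with its first derivatives, and $H(s+1,t+1)=H(s,t)$. By the independence of the innovations of $Y$, the FIM on $(\operatorname{Re}m,\operatorname{Im}m)$ from a design $\xi=\{t_1\le\dots\le t_n\}$ has determinant $(\det M(\xi))^2$, where
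$$M(\xi):=f(t_1)f(t_1)^*+\sum_{j=1}^{n-1}H(t_j,t_{j+1}).\tag{2.2}$$
A D-optimal design maximizes $\det M(\xi)$. For $\omega=0$ and real $f$, the matrix $M(\xi)$ is the FIM of the classical real model. The average information carried by a lag $d>0$ is
$$M_d:=\int_0^1H(x,x+d)\,dx=\sum_kg_k(d)\,b_kb_k^*,\qquad g_k(d):=\frac{\cosh\lambda d-\cos\big((2\pi k-\omega)d\big)}{\sinh\lambda d}.\tag{2.3}$$
Both $M_d$ and $M_0:=\lim_{d\to0}M_d/d$ are positive definite.

The model is called *harmonic* if the complex span of the components of $f$ is spanned by functions $e^{2\pi ikt}$. We use two conditions.

**(A)** Either $\omega\notin\pi\mathbb Z$, or $\omega=0$ and $f$ is real.

**(B)** The vector $v(t):=(\lambda^2+\omega^2)f(t)+2i\omega f'(t)-f''(t)$ never vanishes.

Condition (B) holds, for instance, in every model with an intercept.

## 3 D-optimal designs

### 3.1 Design measures

Suppose that $n$ observations are taken in $[0,n\rho]$ and $n\to\infty$. A *design measure* is a probability measure $\eta$ on pairs $s\le t$, taken modulo simultaneous integer shifts, under which $s$ and $t$ have the same law $\mu$ modulo 1. We call $\mu$ the *phase distribution* and $\bar d(\eta):=\int(t-s)\,d\eta$ the *mean lag*. The measure is *equidistant* if $t-s$ is almost surely constant. A *periodic design*, that is, a nondecreasing sequence with $t_{j+q}=t_j+a$ for an integer $a$, is identified with the uniform measure on its $q$ consecutive pairs. Let
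$$M(\eta):=\int H\,d\eta,\qquad \Phi(\rho):=\max\big\{(\det M(\eta))^{1/p}:\bar d(\eta)\le\rho\big\}.$$
The feasible set is convex and weakly compact, so the maximum is attained, and $\Phi$ is positive, nondecreasing and concave. Maximizers are called *optimal at $\rho$*. They share one information matrix, since $\log\det$ is strictly concave.

**Lemma 3.1.**

a) *If $\xi_n$ is a D-optimal $n$-point design on $[0,n\rho]$, then $(\det M(\xi_n))^{1/p}/n\to\Phi(\rho)$. Every limit point of the empirical measures of the pairs $(t_j,t_{j+1})$ is optimal at $\rho$.*

b) *Let $\bar d(\eta)\le\rho$, $\phi:=(\det M(\eta))^{1/p}>0$ and $W:=(\phi/p)M(\eta)^{-1}$. Then $\eta$ is optimal at $\rho$ if and only if there are $c\ge0$ and a Lipschitz 1-periodic function $u$ such that*
$$\operatorname{tr}\big(WH(s,t)\big)\le\phi+c(t-s-\rho)+u(t)-u(s),\qquad s\le t.\tag{3.1}$$
*In that case equality holds on the support of $\eta$, and $\bar d(\eta)=\rho$ if $c>0$. Any supergradient of $\Phi$ at $\rho$ can serve as $c$.*

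**Lemma 3.2.** *If a non-harmonic model satisfies* (A), *then the lags of all equidistant measures that are optimal at some $\rho$ form a set without accumulation points in $[0,\infty)$.*

### 3.2 General trigonometric trends

We say that the model *locks* on an open interval $I$ if $\Phi$ is strictly concave on $I$ and the following hold.

1. At every rational $\rho=a/q\in I$, written in lowest terms, $\Phi'(\rho-)>\Phi'(\rho+)$. All optimal measures are mixtures of a fixed finite set of periodic designs with $t_{j+q}=t_j+a$.
2. At every irrational $\rho\in I$, $\Phi$ is differentiable, the optimal measure is unique, and its phase distribution has no atoms.
3. For a residual set of irrational $\rho\in I$, this distribution is carried by a set of Hausdorff dimension zero.

Property 2 excludes periodic designs and their finite mixtures, so the classical bound on the number of support points has no analogue.

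To interpret the corners, let a unit of time cost 1 and an observation cost $\beta$. A mean lag $\rho$ maximizes the information per unit cost, $\Phi(\rho)/(\rho+\beta)$, exactly when this ratio is a supergradient of $\Phi$ at $\rho$. Under locking, each rational in $I$ is therefore best for a whole interval of costs, and each irrational for a single cost. The best mean lag is a devil's staircase in $\beta$.

**Theorem 3.3.** *Let model (2.1) satisfy* (A) *and* (B). *There is $\rho_0>0$ with the following properties.*

a) *If the model is harmonic and $\rho<\rho_0$, every optimal measure is equidistant with lag $\rho$, and $\Phi(\rho)=(\det M_\rho)^{1/p}$.*

b) *If the model is not harmonic, it locks on $(0,\rho_0)$, and no optimal measure at any $\rho<\rho_0$ is equidistant.*

c) *If $\rho<\rho_0$ satisfies*
$$|q\rho-a|\ge\rho\,q^{-2}\qquad\text{for all integers }a\text{ and }q\ge1,\tag{3.2}$$
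*then the optimal phase distribution has a positive analytic density. As $\rho\to0$ through such values, the density converges uniformly to a constant multiple of $(v^*M_0^{-1}v)^{1/3}$.*

The limit in c) is the Sacks–Ylvisaker density. The numbers in $(0,x)$ violating (3.2) have Lebesgue measure at most $\sum_q2qx\cdot2xq^{-3}=O(x^2)$. Thus in case b) the optimal design is analytic for most small $\rho$ in the sense of measure, and singular for most $\rho$ in the sense of category.

### 3.3 A real trend at all sampling rates

**Theorem 3.4.** *Let $\omega=0$ and $p=1$, and let $f$ be a nonconstant real trigonometric polynomial with $\lambda^2f-f''>0$. Then the model locks on $(0,\infty)$. For every sufficiently large irrational $\rho$ the support of the optimal phase distribution is a Cantor set. As $\rho\to\infty$, the supports eventually lie in any given neighbourhood of the set of maximum points of $f$.*

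The maximum points of $f$ carry the optimal designs for uncorrelated errors. Together with Theorem 3.3 c), this describes the passage from one classical theory to the other.

### 3.4 Designs on the half-line

Now let $p=1$ and drop the time limit, as in Baran et al. (2017). For $f(t)=e^{2\pi ikt}$ and $\omega\ne2\pi k$, the optimal lag is the maximum point $d^*(\omega)$ of $g_k$, which is analytic in $\omega$.

**Theorem 3.5.** *Fix $\lambda$, $N$, an integer $k$ with $|k|\le N$, and a nondegenerate compact interval $J$ not containing $2\pi k$. There is $\varepsilon>0$ such that the following holds for every $f$ of degree at most $N$ that satisfies $\max_t|f(t)-e^{2\pi ikt}|<\varepsilon$ and is not a multiple of $e^{2\pi ikt}$.*

a) *For $\omega\in J$ and $n\ge2$, a D-optimal $n$-point design on $[0,\infty)$ exists. For any choice of these designs, $(t_n-t_1)/(n-1)$ tends to the same limit $r(\omega)$.*

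b) *The function $r$ is continuous and nonconstant, and it is locally constant on a dense open subset of $J$. With finitely many exceptions, every rational strictly between $\min r$ and $\max r$ is its value on a nondegenerate interval.*

## 4 Application

An elliptic annual motion in (1.1) gives the trend $m_1e^{2\pi it}+m_2e^{-2\pi it}$. If both amplitudes are unknown, the model is harmonic, and equidistant sampling is asymptotically optimal at small mean lags. If the ratio $z=m_2/m_1\ne0$ is known, the model is not harmonic. The Chandler frequency, about $2\pi/1.19$ per year, satisfies (A), and (B) holds unless
$$|z|=\frac{\lambda^2+(2\pi-\omega)^2}{\lambda^2+(2\pi+\omega)^2}.$$
Theorem 3.3 b) then applies, and so does Theorem 3.5 when $|z|$ is small enough.

The same contrast occurs for real OU errors with any $\lambda$. The model $(1,\cos2\pi t,\sin2\pi t)$ falls under Theorem 3.3 a), whereas $(1,\cos2\pi t)$ falls under b).

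For $f(t)=1+\frac12\sin2\pi t$ and $\lambda>2\pi$, Theorem 3.4 gives a corner at every positive rational. The efficiency $M_\rho/\Phi(\rho)$ of equidistant sampling with an irrational lag $\rho$ tends to $\int_0^1f^2/\max f^2=1/2$ as $\rho\to\infty$.

We do not estimate $\rho_0$, $\varepsilon$ or the sizes of the corners, and we do not claim that the steps of the staircases have full measure.

## A Appendix

For a positive definite $W$ write $|z|^2:=z^*Wz$ and $h:=\operatorname{tr}(WH)$. Expanding the square gives
$$h(s,t)=\hat h(s,t,t-s)+\tfrac12\big(|F(t)|^2-|F(s)|^2\big),\tag{A.1}$$
where
$$\hat h(s,t,y):=\tfrac14|F(t)-F(s)|^2\coth\tfrac{\lambda y}2+\tfrac14|F(t)+F(s)|^2\tanh\tfrac{\lambda y}2 .$$
Consequently
$$\hat h_{yy}=\frac{\lambda^2\cosh(\lambda y/2)}{8\sinh^3(\lambda y/2)}\Big(|F(t)-F(s)|^2-|F(t)+F(s)|^2\tanh^4\tfrac{\lambda y}2\Big).\tag{A.2}$$
Let $G:=F'+\lambda F$ and $\Psi(x):=e^{-\lambda x}G(x)$, and let $\Psi_{s,t}$ be the mean of $\Psi$ on $[s,t]$ with weight $e^{2\lambda x}$. Since $(e^{\lambda x}F)'=e^{2\lambda x}\Psi$,
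$$\ell(s,t):=\frac1{2\lambda}\int_s^t|G|^2dx-h(s,t)=\frac1{2\lambda}\int_s^t|\Psi-\Psi_{s,t}|^2e^{2\lambda x}dx.\tag{A.3}$$
Thus $\ell\ge0$ and $\ell(r,t)\ge\ell(r,s)+\ell(s,t)$ for $r\le s\le t$. Also $\Psi'=-e^{-(\lambda+i\omega)x}v$ and $M_0=(2\lambda)^{-1}\int_0^1GG^*dx$.

A *certificate* is a quadruple $(h,c,\kappa,u)$, with $c\ge0$ and $u$ Lipschitz and 1-periodic, whose *defect*
$$D(s,t):=\kappa+c(t-s)+u(t)-u(s)-h(s,t)$$
is nonnegative for $s\le t$. For $r\le s\le t$ we have
$$D(r,s)+D(s,t)-D(r,t)=\kappa-\int_r^s\!\!\int_s^t\partial_1\partial_2h(x,y)\,dy\,dx.\tag{A.4}$$
If $r<s<t$ and $D(r,s)=D(s,t)=0$, then $s$ minimizes $D(r,\cdot)+D(\cdot,t)$, in which $u$ cancels. Hence
$$\partial_2h(r,s)+\partial_1h(s,t)=0.\tag{A.5}$$

### A.1 Proof of Lemma 3.1

a) The empirical measures are tight, and their limit points are design measures with mean lag at most $\rho$. By (2.2) it remains to show that $\Phi(\rho)$ can be approached by exact designs.

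An optimal $\eta$ is the law of one step of a Markov chain with stationary phases. Take $\lfloor(1-\epsilon)n/(L+1)\rfloor$ independent blocks of $L$ steps, and join them after integer shifts that make the connecting lags smaller than 1. For large fixed $L$, the law of large numbers shows that the resulting design eventually fits into $[0,n\rho]$ and satisfies
$$M(\xi)/n\ge(1-\epsilon)\tfrac L{L+1}M(\eta)+o(1).$$
Additional points cannot decrease the information. Let $L\to\infty$ and then $\epsilon\to0$.

b) Integrate (3.1) against a feasible $\eta'$. The arithmetic–geometric mean inequality gives $(\det M(\eta'))^{1/p}\le\operatorname{tr}(WM(\eta'))\le\phi$. Taking $\eta'=\eta$ gives the statements on equality.

Conversely, let $\eta$ be optimal, let $c$ be a supergradient, and put $\kappa:=\phi-c\rho$. If $\bar d(\eta')<\infty$, the criterion at $(1-\epsilon)\eta+\epsilon\eta'$ is at most $\phi+c\epsilon(\bar d(\eta')-\rho)$. Differentiation at $\epsilon=0$ yields
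$$\int\big(h-c(t-s)\big)\,d\eta'\le\kappa.\tag{A.6}$$
In particular $\kappa\ge0$. Define
$$u(t):=\sup\sum_{j=0}^{k-1}\big(h(t_j,t_{j+1})-c(t_{j+1}-t_j)-\kappa\big),$$
where the supremum is over $k\ge0$ and chains $t_0\le\dots\le t_k=t$. One further lag smaller than 1 closes a chain to a periodic design, so (A.6) gives $0\le u\le\kappa+c$. The function $u$ is periodic, and extending chains by one step gives $D\ge0$.

For $t'>t$, move the last point of a chain to $t'$. For $t'<t$, replace each $t_j$ by $\min(t_j,t')$. These comparisons show that $u$ has Lipschitz constant at most $c+\sup|\partial_2h|$. ∎

The construction of $u$ used only (A.6). A certificate with $W$ computed from an optimal measure, $c$ a supergradient and $\kappa=\Phi(\rho)-c\rho$ will be called a *certificate at $\rho$*.

### A.2 Proof of Lemma 3.2

Choose the components of $f$ orthonormal in $L^2[0,1]$, and real in the real case. The function
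$$R(x,d;W):=\partial_2h(x-d,x)+\partial_1h(x,x+d)\tag{A.7}$$
is linear in $W$ and is a trigonometric polynomial in $x$ of degree at most $2N$.

Let an optimal $\eta$ have constant lag $d$. We may discard the rationals with denominator at most $4N$. Since $\mu$ is invariant under rotation by $d$, it then has more than $4N$ support points, and its Fourier coefficients of orders $1,\dots,2N$ vanish. Hence $M(\eta)=M_d$, and (A.5) gives $R(\cdot,d;dM_d^{-1})\equiv0$. This expression is analytic in $d$ near $[0,\infty)$. If the lags in question accumulate, it therefore vanishes for all $x$ and all $d>0$. We show that the model is then harmonic.

Write $C=\cosh\lambda d$ and $S=\sinh\lambda d$. By (2.3), $M_d=(C\,\mathbb I-P(d))/S$, where the entries of $P$ are finite sums of imaginary exponentials in $d$. We may thus take $W=\operatorname{adj}(C\,\mathbb I-P(d))$, a polynomial in $C$ with leading term $C^{p-1}\mathbb I$. With $K_W(s,t):=\operatorname{Re}F(s)^*WF(t)$, formula (A.1) gives $2S^2R=SR_1+\lambda R_2$, where
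$$R_2=2C\big(K_W(x-d,x)-K_W(x,x+d)\big)+K_W(x+d,x+d)-K_W(x-d,x-d).$$
For fixed $x$, both $R_1$ and $R_2$ are polynomials in $C$ whose coefficients are finite sums of imaginary exponentials in $d$.

Distinct exponentials are linearly independent, so $e^{\lambda d}$ may be treated as a free variable in the identity $SR_1+\lambda R_2=0$. Inverting this variable changes only the sign of $S$. Hence $R_2$ vanishes as a polynomial in $C$, and its coefficient of $C^p$ gives
$$K_{\mathbb I}(x-d,x)=K_{\mathbb I}(x,x+d).$$
Thus $x\mapsto\operatorname{Re}\big(e^{-i\omega d}f(x)^*f(x+d)\big)$ has periods $d$ and 1. It is constant for irrational $d$, and by continuity for all $d>0$.

If $\omega\notin\pi\mathbb Z$, comparing $d$ with $d+1$ shows that $f(x)^*f(x+d)$ itself does not depend on $x$. In the real case this is immediate. Therefore $b_k^*b_l=0$ for $k\ne l$. Exactly $p$ of the $b_k$ are then nonzero, and the model is harmonic. ∎

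### A.3 Ordered orbits

An *orbit* of a certificate is a nondecreasing sequence $(t_j)_{j\in\mathbb Z}$ with $D(t_j,t_{j+1})=0$ for all $j$. Suppose that $D>0$ for all large lags and $\int D\,d\eta=0$. Then $\eta$ has compact support, and both projections of this support equal $\operatorname{supp}\mu$. So every pair in the support extends to an orbit.

A certificate is *regular* if it has orbits and, for some $0<d_-<d_+$:

- $\partial_1\partial_2h(s,t)>0$ when $d_-\le t-s\le d_+$ (the twist condition);
- $D(s,t)>0$ when $t-s>d_+$;
- all lags of orbits are at least $d_-$.

**Lemma A.1.** *For a regular certificate, the points of orbits form a closed 1-periodic set $\mathcal B$. There is an increasing homeomorphism $T$ of $\mathcal B$ with $T(x+1)=T(x)+1$ such that the orbits are exactly the sequences $(T^jx)$.*

*Proof.* The set is closed because the lags are bounded. Two orbits through one point can be spliced there, so (A.5) and the twist condition force equal successors and equal predecessors. If two orbits had $x_0<y_0$ and $x_1>y_1$, then
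$$0\le D(x_0,y_1)+D(y_0,x_1)=-\int_{x_0}^{y_0}\!\!\int_{y_1}^{x_1}\partial_1\partial_2h<0,$$
since the rectangle lies in the strip $d_-\le t-s\le d_+$. ∎

Extend $T$ affinely across the gaps of $\mathcal B$, and let $r$ be its rotation number. We use the following facts on circle homeomorphisms (Katok and Hasselblatt, 1995, Chapter 11).

- One has $|Tx-x-r|<1$, and $\int(Tx-x)\,d\mu=r$ for each invariant probability measure $\mu$.
- If $r$ is irrational, $\mu$ is unique and has no atoms. Its support is the circle or a Cantor set.
- If $r=a/q$, every $\mu$ is carried by the solutions of $T^qx=x+a$.
- If $r\ne a/q$, then $T^qx-x-a$ has the sign of $r-a/q$ for every $x$.

A design measure with zero defect is the law of $(x,Tx)$ under an invariant measure on $\mathcal B/\mathbb Z$, so its mean lag is $r$. For $r=a/q$ in lowest terms put
$$\mathcal A:=\{x\in\mathcal B:T^qx=x+a\}\ne\emptyset,\qquad A(t_0,\dots,t_{q-1}):=\sum_{j=0}^{q-1}h(t_j,t_{j+1}),$$
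where $t_q:=t_0+a$. Since $A=q\kappa+ca-\sum_jD(t_j,t_{j+1})$, the orbits in $\mathcal A$ are exactly the maximizers of $A$ over ordered configurations. In particular $\mathcal A$ does not depend on $u$.

**Lemma A.2.** *Either $\mathcal A/\mathbb Z$ is finite, or $\mathcal A=\mathbb R$ and $T$ is analytic.*

*Proof.* At a maximizer the Hessian of $A$ is negative semidefinite. Its off-diagonal entries are positive for cyclic neighbours and zero otherwise. By the Perron–Frobenius theorem, deleting the row and column of $t_0$ leaves a negative definite matrix.

The equations $\partial A/\partial t_j=0$, $1\le j<q$, therefore define locally an analytic curve parametrized by $t_0$, which contains all nearby maximizers. On this curve $A$ is either constant or has an isolated maximum. So each point of the closed set $\mathcal A$ is isolated or interior, and the interior of $\mathcal A$ is both open and closed. ∎

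In the next lemma $\omega$ may vary with $n$.

**Lemma A.3.** *Let $(h_n,c_n,\kappa_n,u_n)$ be regular certificates with uniformly Lipschitz $u_n$ and rotation numbers $r_n\to a/q$. Let $h_n\to h$ locally uniformly, $c_n\to c$ and $\kappa_n\to\kappa$. Suppose that all certificates $(h,c,\kappa,u)$ are regular with rotation number $a/q$, and that $\mathcal A\ne\mathbb R$. Then $r_n-a/q$ cannot take both signs infinitely often.*

*Proof.* Suppose it does. Normalize $u_n(0)=0$, and let $u^+$ and $u^-$ be uniform limits along subsequences with $r_n>a/q$ and $r_n<a/q$. They give certificates with defects $D^\pm$.

Let $\alpha<\alpha'$ be consecutive points of $\mathcal A$ and let $z\in(\alpha,\alpha')$. If $r_n>a/q$, some orbit of the $n$th certificate has $x_0\le z\le x_q-a$. The lags are bounded by $r_n+1$, so in the limit $u^+$ has such an orbit too. By Lemma A.1 its points $x_{iq}-ia$ increase from $\alpha$ to $\alpha'$ as $i$ runs through $\mathbb Z$. In the same way $u^-$ has an orbit along which these points decrease from $\alpha'$ to $\alpha$.

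Put $w:=u^--u^+$. The sum of $D^-$ along the increasing orbit is $w(\alpha')-w(\alpha)\ge0$. These numbers add up to zero over the finitely many gaps in a period, so each of them vanishes. Hence $u^-$ has both an increasing and a decreasing orbit across $(\alpha,\alpha')$. This contradicts the monotonicity in Lemma A.1. ∎

**Lemma A.4.** *Suppose that for each $\rho$ in an open interval $I$ all certificates at $\rho$ are regular and have $c>0$, and that $\mathcal A\ne\mathbb R$ when $\rho$ is rational. Then the model locks on $I$.*

*Proof.* By Lemma 3.1 b), the rotation number of a certificate at $\rho$ is $\rho$. The descriptions of the optimal measures in properties 1 and 2 follow from Lemmas A.1 and A.2.

*Strict concavity.* If $\Phi$ were affine on an open subinterval, equality in Minkowski's determinant inequality would make the optimal matrices there proportional. Two different values of $\rho$ would then share a certificate, and hence a rotation number.

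*Corners.* If $\rho_n\to\rho$, limit points of optimal measures at $\rho_n$ are optimal at $\rho$. In particular $W$ is continuous in $\rho$. If $\Phi$ were differentiable at a rational $\rho$, the supergradients $c_n$ would converge as well. Letting $\rho_n\to\rho$ from both sides, with the functions $u_n$ of Section A.1, contradicts Lemma A.3.

*Differentiability at irrationals.* Take two certificates at $\rho$, and put $U_i(t):=u_i(t)+c_it$ and $w:=U_1-U_2$. Let $X\subset\mathbb R$ be the lifted support of $\mu$. For $s\in X$ and $x$ near $s$,
$$h(T^{-1}s,x)-h(T^{-1}s,s)\le U_i(x)-U_i(s)\le h(s,Ts)-h(x,Ts).$$
By (A.5), $w'=0$ on $X$. Moreover $w(Ts)-w(s)$ is constant on $X$. The images of a gap $(x,y)$ of $X$ are disjoint modulo 1, so
$$w(y)-w(x)=w(T^jy)-w(T^jx)\to0.$$
Since $w$ is Lipschitz, its increment over a period vanishes. This increment is $c_1-c_2$.

*Singularity.* Fix $n$. For each rational $\rho\in I$, cover $\mathcal A/\mathbb Z$ by a finite union $O$ of open arcs whose lengths satisfy $\sum l_i^{1/n}<2^{-n}$. For all $\rho'$ near $\rho$, every optimal phase distribution gives $O$ mass greater than $1-2^{-n}$. These neighbourhoods form a dense open set $I_n\subset I$. An irrational $\rho\in\bigcap_nI_n$ has such a set $O_n$ for every $n$. By the Borel–Cantelli lemma $\mu$ is carried by $\liminf O_n$, which has Hausdorff dimension zero. ∎

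### A.4 Continuous families of periodic designs

Let $\mathcal K$ be the field of quotients of the complex-valued real-analytic functions on $\mathbb R$. Derivations of $\mathcal K$ are understood to be $\mathbb C$-linear. Call functions *independent* if no nontrivial rational linear combination of them is constant. We use two results of Ax (1971). For the second, see also Rosenlicht (1976, Section 1).

**(Ax1)** If $y_1,\dots,y_n$ are independent analytic functions, then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

**(Ax2)** Let $c_1,\dots,c_l\in\mathbb C$ be linearly independent over $\mathbb Q$, and let $V_k\in\mathcal K\setminus\{0\}$ and $y\in\mathcal K$. If $\sum_kc_k\,\delta V_k/V_k=\delta y$ for every derivation $\delta$, then all $V_k$ are constant.

The following consequence is implicit in Ax's proof.

**Lemma A.5.** *Let $y_1,\dots,y_n$ be independent analytic functions. As $\delta$ ranges over the derivations, the vector with components $\theta_i(\delta):=e^{-y_i}\delta(e^{y_i})-\delta y_i$ takes every value in $\mathcal K^n$.*

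*Proof.* Otherwise there is a nontrivial relation $\sum_i\alpha_i\theta_i=0$ with $\alpha_i\in\mathcal K$. Choose a shortest one, with one coefficient equal to 1. For $\partial=d/dx$, direct calculation gives $\partial(\theta_i(\delta))=\theta_i(\partial\delta-\delta\partial)$. Hence $\sum_i\alpha_i'\theta_i=0$, and by minimality all $\alpha_i$ are constant.

Write $\alpha_i=\sum_kn_{ik}c_k$ with integers $n_{ik}$ and rationally independent $c_k$. By (Ax2) each $\exp(\sum_in_{ik}y_i)$ is constant. So all $n_{ik}$ vanish, a contradiction. ∎

The times enter $\hat h$ in two ways, through the trend and through the correlation. Lemma A.5 allows us to vary the two separately.

**Lemma A.6.** *Let a regular certificate have $r=a/q$ and $\mathcal A=\mathbb R$. Suppose that every orbit satisfies*
$$\sum_{j=0}^{q-1}\hat h_{yy}(t_j,t_{j+1},t_{j+1}-t_j)>0.\tag{A.8}$$
*Then $Tx=x+r$ for all $x$.*

*Proof.* The functions $t_j(x):=T^jx$ and $d_j:=t_{j+1}-t_j$ are analytic. Fix $x_0$ and put $\epsilon_j:=d_j(x_0)-r$.

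An integer combination of the real functions $\lambda(d_j-r)$ sums to zero over $q$ consecutive points of an orbit. So it is constant only if it is zero, and a basis of the group generated by these functions is independent. Add to it a basis, modulo constants, of the group generated by the purely imaginary functions $2\pi it_j$ and $i\omega t_j$. The combined list is independent.

Choose $\delta$ by Lemma A.5 so that $\theta_i(\delta)=y_i(x_0)$ for the real basis elements and $\theta_i(\delta)=0$ for the imaginary ones. With $\zeta_j:=\delta t_j$ we have $\zeta_q=\zeta_0$ and
$$\delta e^{2\pi it_j}=2\pi i\zeta_je^{2\pi it_j},\qquad\delta e^{i\omega t_j}=i\omega\zeta_je^{i\omega t_j},\qquad\delta e^{\lambda d_j}=\lambda(\zeta_{j+1}-\zeta_j+\epsilon_j)e^{\lambda d_j}.\tag{A.9}$$

Now regard $\mathbf t=(t_0,\dots,t_{q-1})$ and $\tau$ as free variables, and put
$$B(\mathbf t,\tau):=\sum_{j=0}^{q-1}\hat h(t_j,t_{j+1},d_j+\tau\epsilon_j).$$
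Then $B(\cdot,0)=A$. The function $B$ and all its partial derivatives are rational functions, with constant coefficients, of $e^{2\pi it_j}$, $e^{i\omega t_j}$ and $e^{\lambda(d_j+\tau\epsilon_j)}$. By (A.9), $\delta$ acts on their values at $(\mathbf t(x),0)$ as the operator $\partial_\tau+\sum_j\zeta_j\partial_{t_j}$.

Along $(\mathbf t(x),0)$ the function $B$ is constant and $B_{\mathbf t}=0$. Applying $\delta$ to $B$ gives $B_\tau=0$ in $\mathcal K$. Applying it to $B_{\mathbf t}$ and $B_\tau$ gives
$$B_{\mathbf{tt}}\zeta+B_{\mathbf t\tau}=0,\qquad B_{\mathbf t\tau}^\top\zeta+B_{\tau\tau}=0.$$
The derivatives of $B$ are real, and $B_{\mathbf{tt}}$ is negative semidefinite. So $B_{\tau\tau}=\zeta^*B_{\mathbf{tt}}\zeta\le0$ away from the poles of $\zeta$, and $B_{\tau\tau}\le0$ everywhere by continuity. That is, for all $x$ and $x_0$,
$$\sum_j\big(d_j(x_0)-r\big)^2\,\hat h_{yy}\big(t_j(x),t_{j+1}(x),d_j(x)\big)\le0.$$
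Summing over $x_0=x,Tx,\dots,T^{q-1}x$ shows that $\sum_k(d_k(x)-r)^2$ times the sum in (A.8) is nonpositive. Hence all $d_k(x)$ equal $r$. ∎

### A.5 Proof of Theorem 3.3

*Regularity.* Let $\eta$ be optimal at $\rho$. By (A.3), $M(\eta)\le\rho M_0$, while $\det M(\eta)\ge\det M_\rho$. Hence $M(\eta)/\rho\to M_0$ as $\rho\to0$, and $W$ tends to a positive multiple of $M_0^{-1}$. All estimates below are uniform for $W$ near this limit.

Formula (A.3) gives
$$\ell(s,s+d)=d^3\Big(\frac{|v(s)|^2}{24\lambda}+O(d)\Big),\tag{A.10}$$
where the bracket is analytic in $(s,d)$. By (B) there are $d_0>0$ and $C\ge1$ such that, for $d=t-s\le d_0$,
$$d^3/C\le\ell\le Cd^3,\qquad d/C\le\partial_1\partial_2h\le Cd.$$

Take any certificate at a small $\rho$. Its defect has the form
$$D(s,t)=\ell(s,t)+\kappa-\tilde c\,(t-s)+\tilde u(t)-\tilde u(s),\qquad\tilde c:=\operatorname{tr}(WM_0)-c,$$
with $\tilde u$ periodic. Let $\bar d:=\bar d(\eta)\in(0,\rho]$. Integrating against $\eta$ gives $\kappa\le\tilde c\bar d$. Integrating against an equidistant measure with lag $2\bar d$ gives $2\tilde c\bar d\le\kappa+8C\bar d^3$. Hence $\tilde c\le8C\rho^2$ and $\kappa\le8C\rho^3$. For small $\rho$ it follows that $c>0$ and $\bar d=\rho$.

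Let $D(s,t)=0$, put $L:=\min(t-s,d_0)$, and fix an integer $k\ge2C$. Insert the points $s+iL/k$, $1\le i\le k$. The defects of the pieces are nonnegative and $\ell$ is superadditive, so
$$k\kappa\ge L^3(C^{-1}-Ck^{-2})\ge L^3/(2C).$$
Thus every pair with zero defect has lag $O(\rho)$. Some such pair has lag at least $\rho$, so $\kappa\ge\rho^3/(2Ck)$.

For consecutive lags $d,d'$ of an orbit, (A.4) gives $\kappa\le Cdd'(d+d')$. Therefore all lags of orbits lie in $[\rho/C_1,C_1\rho]$ for a constant $C_1$, and the certificate is regular.

a) Choose pure harmonics as the components of $f$. Averaging $\eta$ over time shifts replaces $M(\eta)$ by its diagonal. By Hadamard's inequality the optimal matrix is diagonal. So $h$ is a function of the lag alone, and it is strictly concave on $[\rho/C_1,C_1\rho]$ by the twist condition.

Integrating (3.1) against an equidistant measure with lag $\rho$ gives $h(0,\rho)\le\Phi(\rho)=\int h\,d\eta$. Jensen's inequality now forces $t-s=\rho$ almost surely, and then $M(\eta)=M_\rho$.

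b) By Lemma 3.2, no optimal measure is equidistant when $\rho$ is small. Let $\rho=a/q$. Since the model is not harmonic, $F$ is not constant. By (A.2), the sum in (A.8) is at least
$$\frac1{2\lambda C_1^2\rho^2}\sum_j\frac{|F(t_{j+1})-F(t_j)|^2}{t_{j+1}-t_j}-O(a)=\frac a{2\lambda C_1^2\rho^2}\Big(\int_0^1|F'|^2dx+O(\rho)\Big).$$
This is positive for small $\rho$, uniformly in $a$ and $q$. If $\mathcal A=\mathbb R$, Lemma A.6 would make every optimal measure equidistant. Hence $\mathcal A\ne\mathbb R$, and Lemma A.4 applies.

c) We use Moser's small twist theorem (Siegel and Moser, 1971, §§32–34) in the following form. Consider a map $(x,y)\mapsto(x+\rho y,\,y+Q(x,y))$. Assume that $Q$ is real analytic and 1-periodic in $x$ on a fixed complex neighbourhood of $\mathbb R\times[\frac12,\frac32]$, that each closed curve $y=y(x)$ meets its image, and that $\rho$ satisfies (3.2). If $\sup|Q|/\rho$ is below a threshold independent of $\rho$, there is an analytic invariant curve $(\theta+P_1(\theta),1+P_2(\theta))$ on which the map is $\theta\mapsto\theta+\rho$. The periodic functions $P_i$ tend to zero on a fixed complex strip as $\sup|Q|/\rho\to0$.

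As in Lazutkin (1973), introduce $x=\chi(t):=\int_0^t|v|^{2/3}\big/\int_0^1|v|^{2/3}$. By (A.10), $\ell$ becomes a constant multiple of $\Delta^3+\Delta^4E(x,\Delta)$, where $\Delta$ is the increment of $x$ and $E$ is analytic. At a point $x$ with incoming and outgoing increments $\Delta_0$ and $\Delta_1$, equation (A.5) reads
$$3\Delta_0^2+4E(x,0)\Delta_0^3+O(\Delta_0^4)=3\Delta_1^2+4E(x,0)\Delta_1^3+O(\Delta_1^4).$$
Taking square roots and solving gives $\Delta_1=\Delta_0+O(\Delta_0^3)$, analytically. With $\Delta=\rho y$ we obtain a map of the above form with $Q=O(\rho^2)$. It is exact area preserving in the coordinates $(x,-\partial_1\ell)$, which gives the intersection property.

Consequently there is a lift $\varphi$ of an analytic circle diffeomorphism such that all sequences $\varphi(\theta+j\rho)$ satisfy (A.5), and $\varphi^{-1}-\chi\to0$ in $C^1$. Put $\tilde Ts:=\varphi(\varphi^{-1}(s)+\rho)$. If $s\in\mathcal B$ and $t:=Ts>\tilde Ts$, then $s<\tilde T^{-1}t$, so
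$$\partial_1h(t,Tt)=-\partial_2h(s,t)>-\partial_2h(\tilde T^{-1}t,t)=\partial_1h(t,\tilde Tt).$$
Hence $Tt>\tilde Tt$. The reverse inequality and equality propagate in the same way.

The unique invariant measure $\mu$ is ergodic, so $T-\tilde T$ has almost surely constant sign. But $\int(\varphi^{-1}\circ T-\varphi^{-1}\circ\tilde T)\,d\mu=0$, because both maps have rotation number $\rho$. Therefore $\mu$ is $\tilde T$-invariant, and its density is $(\varphi^{-1})'$. The limit follows from those of $\varphi^{-1}-\chi$ and $W$. ∎

### A.6 Proof of Theorem 3.4

*Regularity.* Here $W=1$ and $\Psi$ is strictly decreasing. Differentiating (A.3) gives
$$2\lambda\,\partial_2\ell=e^{2\lambda t}(\Psi(t)-\Psi_{s,t})^2,\qquad2\lambda\,\partial_1\ell=-e^{2\lambda s}(\Psi(s)-\Psi_{s,t})^2,\tag{A.11}$$
and
$$\partial_1\partial_2h=\frac{e^{2\lambda(s+t)}(\Psi(t)-\Psi_{s,t})(\Psi_{s,t}-\Psi(s))}{\lambda\int_s^te^{2\lambda x}dx}>0,\qquad s<t.$$
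From $f(t)=(2\lambda)^{-1}\int_{\mathbb R}e^{-\lambda|t-x|}v(x)\,dx$ we get $f>0$ and $|f'|<\lambda f$. Hence $e^{-\lambda(t-s)}(f(s)^2+f(t)^2)<2f(s)f(t)$ for $s<t$. This is equivalent to $\hat h(s,t,t-s)<\frac12(f(s)^2+f(t)^2)$, so $\Phi<\max f^2$.

Sampling at a maximum point of $f$ every $\lfloor\rho\rfloor$ periods shows that $\Phi(\rho)\to\max f^2$. By concavity all supergradients $c$ are positive. Pairs with zero defect therefore have bounded lags. Splitting one of them in (A.4) gives $\kappa>0$, and (A.4) then bounds the lags of orbits from below. All certificates at all $\rho>0$ are thus regular.

By Lemma A.4, locking follows once we exclude $\mathcal A=\mathbb R$ for $\rho=a/q$. Suppose that $\mathcal A=\mathbb R$, and define $t_j(x)$ and $d_j(x)$ as in Lemma A.6.

*Step 1: algebraic equations.* Let $U$ interpolate $f$ at the points $t_j$ and satisfy $U''=\lambda^2U$ between them. On $[t_j,t_{j+1}]$ the function $e^{-\lambda t}(U'+\lambda U)$ is the constant $\Psi_{t_j,t_{j+1}}$. By (A.11) and the monotonicity of $\Psi$, equation (A.5) becomes
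$$2f'(t_j)=U'(t_j-)+U'(t_j+),\tag{A.12}$$
which is linear in $f$.

Let $k$ be the least positive integer for which $T^kx-x$ is constant. Then $k$ divides $q$, $t_{j+k}=t_j+k\rho$, and $t_i-t_j$ is constant only if $k$ divides $i-j$. Let $N\ge1$ be the exact degree of $f$, and let $\psi$ be the sum of the terms $b_le^{2\pi ilt}$ with $l\equiv N\pmod{q/k}$. It is a linear combination of translates of $f$ by multiples of $k\rho$, so it also satisfies (A.12). Further, $\psi(t+k\rho)=\sigma\psi(t)$ with $\sigma:=e^{2\pi iNk\rho}$.

Put $\psi_j:=\psi(t_j)$ and $m_j:=\psi'(t_j)/(\lambda\psi_j)$. For the interpolant of $\psi$, write $U'(t_j\pm)=\lambda\psi_j(m_j\pm z_j)$. The elements $m_j,z_j\in\mathcal K$ are $k$-periodic in $j$. Since $U'\pm\lambda U$ is multiplied by $e^{\pm\lambda d_j}$ across the $j$th interval,
$$\psi_{j+1}(m_{j+1}-z_{j+1}\pm1)=e^{\pm\lambda d_j}\psi_j(m_j+z_j\pm1).\tag{A.13}$$
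Multiplying the two equations gives
$$E_j:=\psi_j^2\big((m_j+z_j)^2-1\big)=\psi_{j+1}^2\big((m_{j+1}-z_{j+1})^2-1\big).\tag{A.14}$$
No $E_j$ is zero in $\mathcal K$. Otherwise all would be, since $E_{j+1}=E_j\circ T$, and then $\psi'/(\lambda\psi)\in\{0,\pm1\}$, which is impossible. We may therefore multiply (A.13) over a period:
$$\sigma\prod_{j=0}^{k-1}\frac{m_j-z_j\pm1}{m_j+z_j\pm1}=e^{\pm\lambda k\rho}.\tag{A.15}$$

Below, $\|\cdot\|$ denotes a non-archimedean absolute value on $\mathcal K$ that is trivial on $\mathbb C$. Such absolute values extend from any subfield. Suppose all $\|m_j\|\le1$. A factor of (A.15) with $\|z_j\|>1$ then has residue $-1$. Since $|\sigma|=1\ne e^{\lambda k\rho}$, it follows that
$$\|z_j\|\le1\quad\text{for some }j.\tag{A.16}$$

*Step 2: algebraic independence.* Let $\mathcal K_0:=\mathbb C(e^{2\pi it_0},\dots,e^{2\pi it_{q-1}})$. If some $z_j$ were transcendental over $\mathcal K_0$, there would be an absolute value trivial on $\mathcal K_0$ with $\|z_j\|>1$. By (A.14) this inequality would hold for all $j$, contradicting (A.16). So all $z_j$, and by (A.13) all $e^{\lambda d_j}$, are algebraic over $\mathcal K_0$.

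Let $y_1,\dots,y_s$ be a basis, modulo constants, of the group generated by the $d_j$. These functions are real and bounded, so the $2s+1$ functions $2\pi ix$, $2\pi iy_i$ and $\lambda y_i$ are independent. By (Ax1), they and their exponentials have transcendence degree at least $2s+2$. The functions themselves contribute at most $s+1$, and the $e^{\lambda y_i}$ are algebraic over $\mathcal K_0$. Hence the generators $e^{2\pi ix},e^{2\pi iy_1},\dots,e^{2\pi iy_s}$ of $\mathcal K_0$ are algebraically independent.

Their absolute values can thus be prescribed freely. Give the first the value 2 and the others generic values near 1. The numbers $\|e^{2\pi it_j}\|$, $0\le j<k$, are then distinct and exceed 1. Therefore the numbers $\|\psi_j\|=\|e^{2\pi it_j}\|^N$, $0\le j<k$, are distinct, and each $m_j$ has residue $m_\infty:=2\pi iN/\lambda$.

*Step 3: the contradiction.* Call $j$ *special* if $\|z_j\|\le1$. Special indices exist by (A.16). If $j$ is not special, (A.14) gives $\|E_{j-1}\|=\|E_j\|$. If $j$ is special, then
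$$\max(\|E_{j-1}\|,\|E_j\|)=\|\psi_j\|^2,$$
because $(m_\infty+z)^2=(m_\infty-z)^2=1$ would force $m_\infty\in\{0,\pm1\}$.

Take consecutive special indices $j<j'$ between which the periodic sequence $\|E_i\|$ attains its maximum. Then $\|\psi_j\|=\|\psi_{j'}\|$, so $j'=j+k$. There is thus exactly one special index in each period.

Let $z$ be the residue of its $z_j$, and put $\sigma':=(-1)^{k-1}\sigma$. Taking residues in (A.15) gives
$$\sigma'(m_\infty-z\pm1)=e^{\pm\lambda k\rho}(m_\infty+z\pm1).$$
Eliminating $z$ yields $2m_\infty\sinh(\lambda k\rho)=\sigma'-1/\sigma'$. Hence
$$\frac{\sinh(\lambda k\rho)}{\lambda k\rho}=\frac{|\sin(2\pi Nk\rho)|}{2\pi Nk\rho}.$$
The left side exceeds 1 and the right side is smaller than 1. This contradiction proves locking on $(0,\infty)$.

*Large $\rho$.* All lags of orbits exceed $\rho-1$. A point $s\in\mathcal B$ maximizes $h(T^{-1}s,x)+h(x,Ts)$, which for $|x-s|\le1$ equals $f(x)^2+f(Ts)^2+O(e^{-\lambda\rho})$. Therefore $f(s)^2\ge\max f^2-O(e^{-\lambda\rho})$. For large $\rho$ the support thus lies near the maximum points of $f$ and is not the whole circle. For irrational $\rho$ it is then a Cantor set. ∎

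### A.7 Proof of Theorem 3.5

*The unperturbed problem.* Put $g:=g_k$ and $\nu:=|2\pi k-\omega|$. We have $g(d)\le\coth(\lambda d/2)$, with equality at $d=\pi/\nu$. So $g^*:=\max g$ exceeds $1=g(\infty)$ and is attained only in $(0,\pi/\nu]$.

The function $g'(d)\sinh^2\lambda d$ vanishes at 0, is negative at $\pi/\nu$, and has derivative $(\lambda^2+\nu^2)\sinh\lambda d\cos\nu d$. Hence the maximum point $d^*$ is unique, lies in $(\pi/(2\nu),\pi/\nu)$, and satisfies $g''(d^*)<0$. It is analytic in $\omega$ on each side of $2\pi k$ and tends to infinity as $\omega\to2\pi k$. In particular it is nonconstant on $J$.

The inequality $g^*>1$ is equivalent to
$$\sin^2(\nu d^*/2)>\cos^2(\nu d^*/2)\tanh(\lambda d^*/2).$$
By (A.2), the unperturbed model therefore has $\hat h_{yy}(s,s+d^*,d^*)>0$.

*Regularity.* Take $W=1$, $c=0$ and $\kappa:=\sup_\eta\int h\,d\eta$. Section A.1 provides certificates with uniformly Lipschitz $u$. As $\varepsilon\to0$, the number $e:=\sup|h(s,t)-g(t-s)|$ tends to zero uniformly on $J$, and $|\kappa-g^*|\le e$.

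Any certificate $(h,0,\kappa,u)$ satisfies $u(s)-u(t)\le g^*-g(t-s)+2e$. Apply this along $L$ steps of length $d^*+x/L$, where $x\in[0,1)$ is arbitrary. The oscillation of $u$ is then at most $O(1/L)+2Le$ for every $L$. Hence $D(s,t)\to g^*-g(t-s)$ uniformly as $\varepsilon\to0$.

Fix a narrow strip $|t-s-d^*|\le w$, with $w$ independent of $\omega\in J$. For small $\varepsilon$ we have $\partial_1\partial_2h>0$ and $\hat h_{yy}(s,t,t-s)>0$ on it. Off the strip $D\ge\delta_0$, where $\delta_0>0$ does not depend on $\varepsilon$. A maximizing sequence for $\kappa$ has $\int D\,d\eta\to0$, so it is tight, and its limit points have zero defect. Thus all these certificates are regular, with a common rotation number $r(\omega)$.

The value $\kappa$ is continuous in $\omega$, so limits of maximizing measures are maximizing, and $r$ is continuous. Since $w$ can be taken arbitrarily small, $r\to d^*$ uniformly as $\varepsilon\to0$. So $r$ is nonconstant for small $\varepsilon$.

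a) By (2.2),
$$M(\xi)=|f(t_1)|^2+(n-1)\kappa+u(t_n)-u(t_1)-\sum_jD(t_j,t_{j+1}).$$
Any design at least as good as a segment of an orbit therefore has
$$\sum_jD(t_j,t_{j+1})\le\operatorname{osc}|f|^2+2\operatorname{osc}u<\delta_0$$
for small $\varepsilon$. Its lags lie in the strip, and we may take $t_1\in[0,1]$. The maximum is thus attained by compactness. Limit points of the empirical measures of optimal designs have zero defect, so the mean lags tend to $r(\omega)$.

b) Call $\omega\in J$ *exceptional* if $r(\omega)$ is rational and $\mathcal A=\mathbb R$. By Lemma A.6, $T$ is then the translation by $r(\omega)$. So $r(\omega)$ maximizes $M_d$ and equals the unique critical point $d_f(\omega)$ of $M_d$ in the strip. The function $d_f$ is analytic on $J$ and tends to $d^*$ as $\varepsilon\to0$. At an exceptional $\omega$ we also have $R(\cdot,d_f(\omega);1)\equiv0$, with $R$ as in (A.7).

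Let $l<l'$ be the extreme indices with nonzero Fourier coefficient in $f$. The coefficient of $e^{2\pi i(l'-l)x}$ in $R$ is $b_{l'}\bar b_lE_{l,l'}(\omega,d)$, where $E_{l,l'}$ is analytic and does not depend on $f$. As $d\to\infty$, $R\to(|f|^2)'(x)$ uniformly for bounded $\omega$. Hence $E_{l,l'}\to2\pi i(l'-l)\ne0$.

Letting $\omega\to2\pi k$ shows that the analytic function $E_{l,l'}(\omega,d^*(\omega))$ is not identically zero on the half-line containing $J$. It is therefore nonzero somewhere on $J$. There are finitely many pairs $l<l'$, so for small $\varepsilon$ the same is true of $E_{l,l'}(\omega,d_f(\omega))$. Consequently there are only finitely many exceptional $\omega$.

Let $a/q$ lie strictly between $r(\omega_1)$ and $r(\omega_2)$, and suppose it is not the value of $r$ at an exceptional point. By Lemma A.3, the sets $\{r>a/q\}$ and $\{r<a/q\}$ have disjoint closures. These closures cannot cover the interval between $\omega_1$ and $\omega_2$, so $r=a/q$ on a nonempty open part of it. In particular, every subinterval of $J$ contains an interval on which $r$ is constant. ∎

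## References

Arató, M., Kolmogorov, A. N. and Sinai, Ya. G. (1962). Evaluation of the parameters of a complex stationary Gauss–Markov process. *Dokl. Akad. Nauk SSSR* 146, 747–750.

Aubry, S. and Le Daeron, P. Y. (1983). The discrete Frenkel–Kontorova model and its extensions I. *Physica D* 8, 381–422.

Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* 93, 252–268.

Bangert, V. (1994). Geodesic rays, Busemann functions and monotone twist maps. *Calc. Var. Partial Differential Equations* 2, 49–63.

Baran, S., Szák-Kocsis, C. and Stehlík, M. (2017). D-optimal designs for complex Ornstein–Uhlenbeck processes. arXiv:1704.05719.

Bickel, P. J. and Herzberg, A. M. (1979). Robustness of design against autocorrelation in time I. *Ann. Statist.* 7, 77–95.

Dance, C. R. and Silander, T. (2017). Optimal policies for observing time series and related restless bandit problems. arXiv:1703.10010.

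Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2013). Optimal design for linear models with correlated observations. *Ann. Statist.* 41, 143–176.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016). Optimal designs in regression with correlated errors. *Ann. Statist.* 44, 113–152.

Fierobe, C. and Sorrentino, A. (2024). On the existence of periodic invariant curves for analytic families of twist maps and billiards. arXiv:2407.17090.

Katok, A. and Hasselblatt, B. (1995). *Introduction to the Modern Theory of Dynamical Systems.* Cambridge University Press.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12, 363–366.

Kiseľák, J. and Stehlík, M. (2008). Equidistant and D-optimal designs for parameters of Ornstein–Uhlenbeck process. *Statist. Probab. Lett.* 78, 1388–1396.

Lazutkin, V. F. (1973). The existence of caustics for a billiard problem in a convex domain. *Math. USSR Izv.* 7, 185–214.

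Mañé, R. (1996). Generic properties and problems of minimizing measures of Lagrangian systems. *Nonlinearity* 9, 273–310.

Mather, J. N. (1982). Existence of quasi-periodic orbits for twist homeomorphisms of the annulus. *Topology* 21, 457–467.

Mather, J. N. (1990). Differentiability of the minimal average action as a function of the rotation number. *Bol. Soc. Brasil. Mat.* 21, 59–70.

Pázman, A., Hainy, M. and Müller, W. G. (2022). A convex approach to optimum design of experiments with correlated observations. *Electron. J. Stat.* 16; arXiv:2103.02989.

Rosenlicht, M. (1976). On Liouville's theory of elementary functions. *Pacific J. Math.* 65, 485–492.

Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. *Ann. Math. Statist.* 37, 66–89.

Sacks, J. and Ylvisaker, D. (1968). Designs for regression problems with correlated errors; many parameters. *Ann. Math. Statist.* 39, 49–69.

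Siegel, C. L. and Moser, J. K. (1971). *Lectures on Celestial Mechanics.* Springer.

Sikolya, K. and Baran, S. (2018). On the optimal designs for the prediction of complex Ornstein–Uhlenbeck processes. arXiv:1808.03444.

Zagoraiou, M. and Baldi Antognini, A. (2009). Optimal designs for parameter estimation of the Ornstein–Uhlenbeck process. *Appl. Stoch. Models Bus. Ind.* 25, 583–600.
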